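\documentclass[12pt]{article}
\usepackage{fullpage,amssymb,amsthm,amsmath,times}
\usepackage[authoryear]{natbib}

\newcommand{\calD}{{\cal D}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{The edge effect in model-free prediction of isotropic fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction is valid at every fixed target when a stationary isotropic field is sampled uniformly on a sphere, and the lack of such a guarantee on other domains has been blamed on their edges. Here we determine what an edge costs. Let $n$ locations be drawn independently and uniformly from a bounded Euclidean domain, and assume only that the law of the field is invariant under rigid motions. We study the smallest error rate that a procedure returning bounded prediction sets can guarantee at a fixed target. In the plane, it is of order $n^{-1}$ at an interior point, $n^{-1/2}$ at a re-entrant corner of a polygon, and $n^{-1/3}$ at a point where the boundary is $C^2$. In $\RR^d$, it is of order $n^{-j/(2d-j)}$ in the relative interior of a $j$-dimensional face of a convex polytope. For every convex body it converges from above to the exterior angle at the target. At the corner of a square, therefore, no sample size permits a bounded interval with guaranteed coverage above 75\%. The lower bounds apply to all procedures, conformal or not. The matching rates come from a randomized conformal algorithm that is valid in finite samples at these boundary points.
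\end{abstract}

\section{Introduction}\label{s:intro}

A map of predictions is read one location at a time, and the location of interest may lie on the border of the sampled region. Think of a coastal town at the limit of a land-based monitoring network. Kriging attaches an interval to such a location, but its coverage rests on a model. Conformal prediction \citep{vovk2005} needs no model, but its guarantee is an average over targets. Without further assumptions, only trivial procedures are valid at a fixed target \citep{vovk2012,lei2014,barber2021}.

\citet{mao2024} found a spatial setting in which this obstacle disappears. Their Proposition~2 shows that global spatial conformal prediction (GSCP) is valid at every fixed target, for every sample size, if the field is stationary and isotropic and the locations are uniform on a sphere. They explain the result by the absence of an ``edge effect.'' Most study regions do have edges, so it is natural to ask how far the proposition can be extended. Is an edge an obstacle for one algorithm or for all of them, and how large an obstacle is it?

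Later work has gone in other directions. \citet{hore2025} randomize the center of a localizing kernel and obtain coverage on average over a neighborhood. \citet{luo2026} combines this device with survey designs, and obtains coverage on average over the unobserved units. \citet{dobriban2023} treat data invariant under a compact group. \citet{jiang2024} use spatial mixing conditions, and \citet{barber2025} give sharp coverage bounds for split conformal prediction with mixing time series. \citet{sen2026} obtain exact coverage under any design, provided the residuals are elliptical with a correctly specified covariance. To our knowledge, no existing lower bound relates the geometry of the boundary to what an arbitrary procedure can achieve.

We keep the assumptions of the sphere result, uniform sampling and invariance under rigid motions, and replace the sphere by a bounded domain $\calD\subset\RR^d$. Let $\alpha_n(s^\star)$ be the smallest $\alpha$ for which some bounded prediction set covers the response at $s^\star$ with probability at least $1-\alpha$ for every such field. On the sphere this number is $1/(n+1)$, so $1/\alpha_n(s^\star)$ measures how many observations are available for calibration at $s^\star$. Table~\ref{t:plane} gives our results in the plane. Along a smooth edge, $n$ observations are worth only about $n^{1/3}$. At a convex corner they are worth a bounded number, whose limit we find exactly when the domain is convex.

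\begin{table}[h]
\caption{\label{t:plane}The smallest attainable error rate for planar domains with uniform sampling, and the sample size needed for a bounded interval with guaranteed coverage $1-\alpha$, as $\alpha\to0$.}
\centering
\begin{tabular}{l|cc}
Target & $\alpha_n(s^\star)$ & Sample size\\ \hline
Interior point & $\asymp n^{-1}$ & $\asymp\alpha^{-1}$\\
Re-entrant corner of a polygon & $\asymp n^{-1/2}$ & $\asymp\alpha^{-2}$\\
Straight or $C^2$ edge & $\asymp n^{-1/3}$ & $\asymp\alpha^{-3}$\\
Corner of angle $\theta$ in a convex polygon & $\to(\pi-\theta)/(2\pi)$ & none suffices
\end{tabular}
\end{table}

The theorems hold in every dimension $d\ge2$, and they also describe how the effect fades as the target moves inward from a smooth boundary or a face. They show that an edge does not rule out finite-sample validity at a fixed target, since we construct a conformal algorithm that has it. What the edge limits is the confidence level at which the answer can be bounded.

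Several ingredients are borrowed. Our algorithm places a calibration pattern at random around the target, an idea taken from \citet{hore2025}. At an interior point it is essentially their method with a box kernel, combined with stationarity. Averaging over which point of a pattern plays the target is a mass-transport argument \citep[Ch.~8]{lyons2016}. The order $n^{1/3}$ is familiar as the number of vertices of the convex hull of a uniform sample from a disk \citep{renyi1963}, and the caps in our construction are standard in that theory \citep{barany1988}. The description of the exterior angle through random linear functions is classical \citep{banchoff1967}. The new point is that these quantities govern the worst case over all invariant fields, for the best of all procedures.

Section~\ref{s:back} sets up the problem, Section~\ref{s:ASCP} presents the algorithm, and Section~\ref{s:edge} states the sharp bounds. Section~\ref{s:discussion} discusses their scope. Proofs are collected in the Supplementary Materials.

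\section{Background}\label{s:back}

\subsection{Isotropic fields and conditional validity}

Let $d\ge2$ and let $\calD\subset\RR^d$ be the closure of a nonempty bounded open set. We write $|B|$ for the volume of a set $B$, or for its cardinality if it is finite, and $B_r$ for the closed ball of radius $r$ about the origin. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\calD$ and on the constants $r$ and $A$ in the boundary conditions below.

A real-valued field $Y$ on $\RR^d$ is specified by its finite-dimensional distributions, which we assume depend measurably on the locations. White noise is therefore allowed. We call $Y$ {\em isotropic} if $Y\circ g$ has the same finite-dimensional distributions as $Y$ for every isometry $g$ of $\RR^d$. This includes stationarity. We impose no moment, mixing or continuity condition, and we do not use covariates.

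The locations $S_1,\ldots,S_n$ are iid uniform on $\calD$ and independent of $Y$. The target $s^\star\in\calD$ is fixed. A {\em procedure} returns a set $\Gamma\subseteq\RR$ computed from the pairs $(S_i,Y(S_i))$ and, possibly, from independent random numbers. It may depend on $\calD$ and $s^\star$. We take $\sup\Gamma$, $\inf\Gamma$ and the coverage event to be measurable. The procedure is {\em valid at $s^\star$} at level $\alpha$ if
\begin{equation}\label{eq:valid}
\prob\{\Gamma\ni Y(s^\star)\}\ge1-\alpha\quad\text{for every isotropic $Y$}.
\end{equation}
As in Proposition~2 of \citet{mao2024}, the probability averages over the field and the training locations, but not over the target.

\subsection{The smallest attainable error rate}

Since $\Gamma=\RR$ satisfies \eqref{eq:valid}, something more must be required, and we require very little. Say that $\Gamma$ {\em fails} if it misses $Y(s^\star)$ or is unbounded. Define
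\[
\alpha_n(s^\star)=\inf_\Gamma\ \sup_{Y\text{ isotropic}}\prob\{\Gamma\text{ fails}\}.
\]
The following lemma removes the procedure from this definition. Its proof hides very large responses where the sample cannot see them, in the spirit of \citet{bahadur1956}.

\begin{lem}\label{lem:max}
For every $n\ge1$ and $s^\star\in\calD$,
\begin{equation}\label{eq:max}
\alpha_n(s^\star)=\sup_{T\text{ isotropic}}\prob\Bigl\{T(s^\star)>\max_{i\le n}T(S_i)\Bigr\}.
\end{equation}
The infimum over procedures is attained by the interval with endpoints $\pm\max_i|Y(S_i)|$.
\end{lem}

Hence a procedure that is valid at level $\alpha$ and always bounded exists if and only if $\alpha\ge\alpha_n(s^\star)$. By \eqref{eq:max}, $\alpha_n(s^\star)$ is non-increasing in $n$. Taking $T$ to be Gaussian white noise gives $\alpha_n(s^\star)\ge1/(n+1)$. On a sphere the probability in \eqref{eq:max} does not depend on $s^\star$, so the target can be drawn uniformly, and exchangeability gives equality.

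\section{Anchored spatial conformal prediction}\label{s:ASCP}

\subsection{ASCP algorithm}

On a sphere, any point can be moved to the target by a motion that keeps the whole domain in place. Near an edge we look for a smaller region that can be moved around in the same way without leaving $\calD$.

A {\em template} at $s^\star$ consists of $k\ge2$ disjoint Borel sets $C_1,\ldots,C_k\subset\RR^d$ of equal volume $v>0$, called cells, together with isometries $g_u$ depending measurably on $u\in\bigcup_lC_l$, such that
\begin{equation}\label{eq:template}
g_u(u)=s^\star,\qquad g_u(C_l)\subseteq\calD\quad\text{for every cell $C_l$ that does not contain $u$}.
\end{equation}
Its {\em effective size} is $N=k\min\{1,\,nv/|\calD|\}$. The cell containing $u$ may be moved partly outside $\calD$, and this exemption is what makes templates possible on the boundary.

Given a template and a non-conformity measure $\Delta$, such as the absolute standardized Kriging residual, {\em anchored spatial conformal prediction} (ASCP) proceeds as follows.
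\begin{enumerate}
\item Draw $J$ uniformly from $\{1,\ldots,k\}$ and $U_J$ uniformly from $C_J$. Put $g=g_{U_J}$.
\item For each $l\ne J$ such that $g(C_l)$ contains a sampled location, take the one with the smallest index, say $S_i$. Put $U_l=g^{-1}(S_i)$ and $Z_l=(U_l,Y(S_i))$. Let $K$ consist of these indices $l$ together with $J$.
\item For a provisional response $y$, put $Z_J=(U_J,y)$. Compute the scores $\delta_l=\Delta(\{Z_{l'}:l'\in K\setminus\{l\}\},Z_l)$ for $l\in K$, and the plausibility
\[
p(y)=\frac1{|K|}\sum_{l\in K}1\{\delta_l\ge\delta_J\}.
\]
\item Return $\Gamma^\alpha=\{y:p(y)>\alpha\}$.
\end{enumerate}

\subsection{Theoretical validity of ASCP}

The responses in the different cells need not be exchangeable. Validity holds because they carry no information about which cell was placed at the target.

\begin{thm}\label{thm:valid}
For every template at $s^\star$, every $\Delta$, every $n\ge1$ and $\alpha\in(0,1)$, and every isotropic field,
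\[
\prob\{\Gamma^\alpha\ni Y(s^\star)\}\ge1-\alpha.
\]
If the scores at $y=Y(s^\star)$ are almost surely distinct, the coverage is at most $1-\alpha+24/N$. Moreover, $\prob\{|K|\le N/8\}\le16/N$ and
\begin{equation}\label{eq:upper}
\alpha_n(s^\star)\le24/N.
\end{equation}
\end{thm}

With the standardized Kriging score and a fixed nonsingular working model, $\Gamma^\alpha$ is a bounded interval whenever $|K|\ge1/\alpha$; see the computational details in \citet{mao2024}. By the theorem, this happens with probability at least $1-16/N$ once $N\ge8/\alpha$.

If $\calD$ contains the ball of radius $\rho$ about $s^\star$, we can cut $B_{\rho/2}$ into many small cells and let $g_u$ be translations. Then $N=n|B_{\rho/2}|/|\calD|$, so $\alpha_n(s^\star)$ is of order $1/n$ at every fixed interior point.

On a straight edge in the plane, every cell must see all the others within a half-plane. We therefore take $k$ thin caps of a disk, each of length about $1/k$ and height about $1/k^2$. Such a cap is likely to contain a sampled location as long as $k^3\lesssim n$, which gives $N\asymp n^{1/3}$. This discards almost all of the data. The next section shows that, nevertheless, no procedure has an error rate of smaller order.

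\section{The size of the edge effect}\label{s:edge}

\subsection{Edges and faces}

Let $j\in\{0,\ldots,d-1\}$. A point of $\partial\calD$ has {\em type $j$} if there are constants $r>0$ and $A\ge1$, and orthonormal coordinates $x=(x_1,x_2,x_3)\in\RR^j\times\RR\times\RR^{d-j-1}$ centered at the point, such that
\begin{equation}\label{eq:type}
\{x_2\ge A\|x_1\|^2+A\|x_3\|\}\cap B_r\ \subseteq\ \calD\cap B_r\ \subseteq\ \{x_2\ge-A\|x_1\|^2+\|x_3\|/A\}.
\end{equation}
Here $x_1$ runs along the edge, $x_2$ points inward, and a block of dimension zero is omitted. A point near which the boundary is $C^2$ has type $d-1$, whatever the sign of the curvature. A point in the relative interior of a $j$-dimensional face of a convex polytope has type $j$. Both facts are checked in the Appendix.

\begin{thm}\label{thm:edge}
Suppose \eqref{eq:type} holds, and put $\rho=\min\{r/5,\,1/(8A)\}$. Then, uniformly over $n\ge1$ and targets $s^\star=(0,t,0)$ with $0\le t\le\rho$,
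\[
\alpha_n(s^\star)\asymp\frac1{n^{j/(2d-j)}+n\,t^{d-j}}.
\]
In particular, if $\calD$ has a $C^2$ boundary then, uniformly over $n\ge1$ and $s^\star\in\calD$,
\[
\alpha_n(s^\star)\asymp\frac1{n^{(d-1)/(d+1)}+n\,\mathrm{dist}(s^\star,\partial\calD)}.
\]
\end{thm}

For a cube in $\RR^3$, the orders are $n^{-1}$ inside, $n^{-1/2}$ on a facet, $n^{-1/5}$ on an edge and $1$ at a vertex.

The lower bound has a simple picture in the plane. Let the field have a round hill whose summit lies just outside $\calD$. With probability of order $\phi$, the contour through $s^\star$ meets the edge at an angle below $\phi$. The part of $\calD$ above that contour is then a sliver of area $O(\phi^3)$. If $\phi\asymp n^{-1/3}$, the sliver is likely to contain no data, and the response at the target exceeds every observed response.

\subsection{Corners}

Call $s^\star$ a {\em re-entrant corner} if there are $r>0$, $A\ge1$, and orthonormal coordinates $(x_1,x_2)\in\RR^{d-1}\times\RR$ centered at $s^\star$, such that
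\begin{equation}\label{eq:reentrant}
\{x_2\ge-\|x_1\|/A\}\cap B_r\ \subseteq\ \calD\cap B_r\ \subseteq\ \{x_2\ge-A\|x_1\|\}.
\end{equation}
A vertex of a polygon with interior angle in $(\pi,2\pi)$ is an example. The data may almost surround such a target, but a missing cone of any positive aperture changes the rate.

\begin{thm}\label{thm:reentrant}
At a re-entrant corner, $\alpha_n(s^\star)\asymp n^{-(d-1)/d}$.
\end{thm}

Now let $\calD$ be convex, and let $\sigma$ be the uniform distribution on the unit sphere. The {\em exterior angle} of $\calD$ at $s^\star$ is
\[
\gamma(s^\star)=\sigma\{e:\ip{e}{x-s^\star}\le0\text{ for all }x\in\calD\}.
\]
It is the probability that a linear trend in a random direction is maximized over $\calD$ at $s^\star$. It equals $(\pi-\theta)/(2\pi)$ at a planar corner of angle $\theta$, and $2^{-d}$ at a vertex of a cube.

\begin{thm}\label{thm:corner}
If $\calD$ is convex and $s^\star\in\calD$, then $\alpha_n(s^\star)\ge\gamma(s^\star)$ for every $n$, and
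\[
\lim_{n\to\infty}\alpha_n(s^\star)=\gamma(s^\star).
\]
\end{thm}

The inequality comes from a long plane wave. The limit says that plane waves are asymptotically the worst case, even among fields that depend on $n$ and have structure at every scale. Its proof uses the multidimensional Szemer\'edi theorem to show that, for any function on a large grid, the directions of descent at most points lie in a half-space.

The lower bounds do not rely on the absence of a nugget. For boundary targets, the proofs of Theorems~\ref{thm:edge}--\ref{thm:corner} use only fields of the form $Y_0+L$. Here $Y_0$ is any isotropic field chosen in advance, and $L$ is an independent bounded isotropic field with $C^\infty$ paths. If $Y_0$ is a Gaussian Mat\'ern field with a nugget, then $Y_0+L$ is locally exchangeable in the sense of \citet{mao2024}. Their Theorem~2 gives asymptotic validity of local conformal prediction for each such field. By Theorem~\ref{thm:corner}, no bounded procedure can make that conclusion uniform over these fields when $\alpha<\gamma(s^\star)$.

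\subsection{Consequences for GSCP}

The bounds above concern the best possible procedure. For GSCP the same geometry produces an error that does not vanish with $n$. Recall that GSCP computes the absolute standardized leave-one-out Kriging residuals $\delta_1,\ldots,\delta_{n+1}$ at $S_1,\ldots,S_n,s^\star$, and keeps the provisional responses for which $(n+1)^{-1}\sum_{i=1}^{n+1}1\{\delta_i\ge\delta_{n+1}\}>\alpha$.

\begin{prop}\label{prop:gscp}
Let $s^\star$ be a boundary point of type $j$. Run GSCP with a fixed working model having mean zero, a continuous stationary covariance function, and a nugget $\tau^2>0$. For every $\alpha\in(0,1)$ there is an isotropic field such that
\[
\liminf_{n\to\infty}\prob\{\text{GSCP misses }Y(s^\star)\}\gtrsim\alpha^{j/(2d-j)}.
\]
\end{prop}

On a smooth planar edge, then, a nominal error rate $\alpha$ can become an actual rate of order at least $\alpha^{1/3}$. On the boundary of a disk, the proof gives limiting error rates above 25\% when $\alpha=0.1$ and above 11\% when $\alpha=0.01$. The error rate of ASCP at the same targets is at most $\alpha$.

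\section{Discussion}\label{s:discussion}

Finite-sample validity at a fixed target extends from the sphere to domains with edges, but the number of observations available for calibration does not. Under uniform sampling and isotropy, we have found its order at smooth boundaries, faces and re-entrant corners, and its exact limit at the corners of convex domains.

Rotations are essential to the positive results. Suppose only stationarity is assumed, $\calD$ is convex, and $e$ is an outward normal at $s^\star\in\partial\calD$. Let $T(x)$ be the fractional part of $\ip ex/R+U$, with $U$ uniform on $[0,1]$. This field is stationary, and $T(s^\star)>\max_iT(S_i)$ with probability tending to one as $R\to\infty$. The proof of Lemma~\ref{lem:max} then shows that every bounded procedure has worst-case coverage zero.

Our lower bounds are worst-case statements. The unfavorable field may depend on $n$ and on the procedure, and its range may be very large. A known bound on the response or on its moments would lead to a different problem. We have also not optimized the width of ASCP, which is randomized and uses only a subsample. The constant in the $n^{-1/3}$ law remains open, as do the corresponding rates for fixed designs such as grids.

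\section*{Appendix}

\subsection*{A.1: Boundary points of type $j$}

Near a $C^2$ boundary point, $\calD$ has the form $\{x_2\ge\psi(x_1)\}$, where $x_2$ is the inward normal coordinate and $|\psi(x_1)|\le A\|x_1\|^2$. This is \eqref{eq:type} with $j=d-1$. If the whole boundary is $C^2$, compactness lets us use the same $r$ and $A$ at every point.

Near a relative interior point of a $j$-dimensional face, a convex polytope coincides with $\RR^j\times Q$, where $Q\subset\RR^{d-j}$ is a closed convex cone that has interior points and contains no line. The dual cone $Q^*=\{w:\ip wq\ge0\text{ for all }q\in Q\}$ then has interior points too. The two interiors meet. Otherwise some $w\ne0$ would satisfy $\ip w\cdot\ge0$ on $Q$ and $\ip w\cdot\le0$ on $Q^*$, giving $w\in Q^*$ and $\|w\|^2\le0$. Take the $x_2$-axis through a common interior point. For large $A$ we have $\{x_2\ge A\|x_3\|\}\subseteq Q\subseteq\{x_2\ge\|x_3\|/A\}$, which implies \eqref{eq:type}.

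\section*{Supplementary materials}

\subsection*{Proofs from Sections~\ref{s:back}--\ref{s:ASCP}}

\subsubsection*{Proof of Lemma~\ref{lem:max}}

The stated interval fails only if $|Y(s^\star)|>\max_i|Y(S_i)|$. Since $|Y|$ is isotropic, its failure probability is at most the right-hand side of \eqref{eq:max}.

Conversely, fix a procedure, an isotropic $T$ and $\eps>0$. The event in \eqref{eq:max} is the union, over rational $t$, of the events $\{\max_iT(S_i)\le t<T(s^\star)\}$. So there are $t_1<\cdots<t_m$ such that the corresponding events $E_1,\ldots,E_m$ satisfy
\[
\prob(E_1\cup\cdots\cup E_m)\ge\prob\{T(s^\star)>\max_iT(S_i)\}-\eps.
\]
Let $\chi$ be a bounded $C^\infty$ function that is zero on $(-\infty,0]$ and positive on $(0,\infty)$. Let $Y_0$ be any isotropic field independent of $T$, and define isotropic fields
\[
Y_l=Y_{l-1}+a_l\,\chi(T-t_l),\quad l=1,\ldots,m.
\]
Write $\Gamma_l$ for the output of the procedure on $Y_l$, using the same locations and random numbers for every $l$.

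We choose the constants $a_l>0$ in turn. The set $\Gamma_{l-1}$ does not depend on $a_l$, and on $E_l$ we have $Y_l(s^\star)\to\infty$ as $a_l\to\infty$. So we can arrange that
\begin{equation}\label{eq:choose}
\prob\bigl(E_l\cap\{Y_l(s^\star)\le\sup\Gamma_{l-1}<\infty\}\bigr)\le\eps/m.
\end{equation}
On $E_l$, the fields $Y_m$ and $Y_{l-1}$ agree at every $S_i$, so $\Gamma_m=\Gamma_{l-1}$. Also $Y_m(s^\star)\ge Y_l(s^\star)$. Thus the procedure fails for $Y_m$ on $E_l$, except on the event in \eqref{eq:choose}. Its failure probability is at least $\prob\{T(s^\star)>\max_iT(S_i)\}-2\eps$, which proves \eqref{eq:max}. Note that $Y_m-Y_0$ is bounded, and has $C^\infty$ paths if $T$ does. \qed

\subsubsection*{Proof of Theorem~\ref{thm:valid}}

Set $y=Y(s^\star)$, so that $Z_l=(U_l,Y(g(U_l)))$ for every $l\in K$.

Given $(J,U_J)$, the sets $g(C_l)$, $l\ne J$, are $k-1$ disjoint subsets of $\calD$ of volume $v$. For $H\subseteq\{1,\ldots,k\}$, it follows that $\prob\{K=H\mid J,U_J\}=\pi_{|H|}1\{J\in H\}$, where $\pi_{|H|}$ depends on $H$ only through its size and does not depend on $(J,U_J)$. If we also condition on which set each $S_i$ falls in, the selected locations are independent and uniform in their sets. Consequently, given $K=H$, the index $J$ is uniform on $H$ and independent of $(U_l)_{l\in H}$, which has the product uniform law on the cells.

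Given $J$, $K$ and $(U_l)_{l\in K}$, the isometry $g$ is fixed. By isotropy, the responses then have the law of $(Y(U_l))_{l\in K}$, which does not involve $J$. We conclude that
\begin{equation}\label{eq:uniform}
\text{given $K$ and $(Z_l)_{l\in K}$, the index $J$ is uniform on $K$.}
\end{equation}
The scores are functions of $K$ and $(Z_l)_{l\in K}$. At most $\lfloor\alpha|K|\rfloor$ values of $J$ give $p(y)\le\alpha$, and exactly that many do when the scores are distinct. So the coverage is at least $1-\alpha$, and with distinct scores it is at most $1-\alpha+\E|K|^{-1}$.

Next, if $Y(s^\star)>\max_iY(S_i)$, then $J$ indexes the strictly largest response in $K$. By \eqref{eq:uniform} and Lemma~\ref{lem:max}, $\alpha_n(s^\star)\le\E|K|^{-1}$.

It remains to bound $\E|K|^{-1}$. Put $q=v/|\calD|$. The count $|K|-1$ is a sum of $k-1$ occupancy indicators, with mean
\[
\mu=(k-1)\{1-(1-q)^n\}\ge\tfrac k2\cdot\tfrac12\min\{1,nq\}=N/4.
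\]
Two such indicators have covariance $(1-2q)^n-(1-q)^{2n}\le0$, so the variance of the count is at most $\mu$. Chebyshev's inequality gives $\prob\{|K|\le N/8\}\le4/\mu\le16/N$. Hence $\E|K|^{-1}\le16/N+8/N$. \qed

\subsection*{Proofs from Section~\ref{s:edge}}

\subsubsection*{A construction of isotropic fields}

Let $f\ge0$ be a $C^\infty$ function supported in $B_1$. For $c\in\RR^d$ and an orthogonal matrix $O$, put $f_{c,O}(x)=f(O^{-1}(x-c))$. Let $\Lambda$ be the product of Lebesgue measure in $c$ and Haar probability measure in $O$, and let $\Pi$ be a Poisson process with intensity $\Lambda$. The field $T=\sum_{(c,O)\in\Pi}f_{c,O}$ has $C^\infty$ paths, and it is isotropic because $\Lambda$ is invariant under isometries. For a function $F$, write
\[
V(F)=|\{x\in\calD:F(x)\ge F(s^\star)\}|.
\]

\begin{lem}\label{lem:plant}
Let $v>0$, and let $G$ be a measurable set of pairs $(c,O)$ for which $f_{c,O}(s^\star)>0$ and $V(f_{c,O})\le v$. Then
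\[
\prob\{T(s^\star)>0,\ V(T)\le v\}\gtrsim\Lambda(G)\quad\text{and}\quad
\alpha_n(s^\star)\gtrsim\Lambda(G)\min\Bigl\{1,\frac{|\calD|}{2nv}\Bigr\}.
\]
If $2nv\le|\calD|$, the second bound is obtained by using $T$ itself in \eqref{eq:max}.
\end{lem}

\begin{proof}
Let $\calD^+$ be the set of points within distance one of $\calD$. Every $(c,O)\in G$ has $c\in\calD^+$. With probability $\Lambda(G)\exp(-|\calD^+|)$, the process $\Pi$ has exactly one point with $c\in\calD^+$ and that point lies in $G$. Then $T=f_{c,O}$ on $\calD$, which proves the first bound.

For the second, let $q=\min\{1,|\calD|/(2nv)\}$, and let $\xi$ be Bernoulli$(q)$ white noise independent of $T$. The field $\xi T$ is isotropic. Condition on a path with $T(s^\star)>0$ and $V(T)\le v$. Then $\xi T$ is larger at $s^\star$ than at every $S_i$ provided that $\xi(s^\star)=1$ and no $i$ has both $\xi(S_i)=1$ and $T(S_i)\ge T(s^\star)$. This has probability at least $q(1-nqv/|\calD|)\ge q/2$. Now apply Lemma~\ref{lem:max}.
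\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:edge}}

{\em Lower bound.} Let $f$ be a smooth radial function that decreases strictly with the radius on $[0,\rho]$ and vanishes outside $B_\rho$. Fix $\phi\in(0,1]$ with $\phi^2\ge t$. Let $G$ consist of the pairs $(c,O)$ with $c=s^\star+\lambda e$, where $\rho/4\le\lambda\le\rho/2$ and $e=(e_1,e_2,e_3)$ is a unit vector satisfying
\[
\|e_1\|\le\phi/2,\qquad\|e_3\|\le1/(4A),\qquad e_2<0.
\]
These conditions force $e_2\le-1/2$. Polar coordinates give $\Lambda(G)\gtrsim\phi^j$.

For $(c,O)\in G$ we have $f_{c,O}(s^\star)>0$. The set where $f_{c,O}\ge f_{c,O}(s^\star)$ is the ball of radius $\lambda$ about $c$, which lies in $B_r$. Let $x$ be a point of $\calD$ in this ball, and put $b=x_2+A\|x_1\|^2$. By \eqref{eq:type}, $b\ge\|x_3\|/A\ge0$. Membership of the ball means that $\|x-s^\star\|^2\le2\lambda\ip{x-s^\star}e$, so
\begin{align*}
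\|x_1\|^2/\rho\le\ip{x-s^\star}e
&\le\phi\|x_1\|+|e_2|\,(t+A\|x_1\|^2-b)+\|x_3\|/(4A)\\
&\le\phi\|x_1\|+\phi^2+A\|x_1\|^2-b/4.
\end{align*}
Since $1/\rho-A\ge1$, we obtain $\|x_1\|^2+b/4\le\phi\|x_1\|+\phi^2$. Therefore
\[
\|x_1\|\le2\phi,\qquad0\le b\le12\phi^2,\qquad\|x_3\|\le12A\phi^2.
\]
The map $x\mapsto(x_1,b,x_3)$ preserves volume. So, for a constant $c_0$ depending only on $d$ and $A$,
\begin{equation}\label{eq:sliver}
V(f_{c,O})\le c_0\phi^{2d-j}\ \text{ on }G,\qquad\Lambda(G)\gtrsim\phi^j.
\end{equation}

Put $\kappa=\min\{1,|\calD|/(2c_0)\}$ and choose $\phi=\max\{t^{1/2},(\kappa/n)^{1/(2d-j)}\}$. Apply Lemma~\ref{lem:plant} with $v=c_0\phi^{2d-j}$. The minimum in that lemma is at least $\kappa/(n\phi^{2d-j})$, and it equals one if $t=0$. Hence
\[
\alpha_n(s^\star)\gtrsim\frac1{n\phi^{2(d-j)}}\asymp\frac1{n^{j/(2d-j)}+nt^{d-j}}.
\]

{\em Upper bound.} Write points as $(w,z)\in\RR^{j+1}\times\RR^{d-j-1}$, so that $w=(x_1,x_2)$ and $z=x_3$. For a unit vector $\nu\in\RR^{j+1}$ and $0<h\le\rho$, define the thickened cap
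\[
C(\nu,h)=\{(w,z):\|w\|\le\rho,\ \ip w\nu\ge\rho-h,\ \|z\|\le h\}.
\]
Its first factor contains a cone of height $h$ over a $j$-dimensional ball of radius $(\rho h)^{1/2}$, so $|C(\nu,h)|\gtrsim h^{d-j/2}$. Let $O_\nu$ be the reflection of $\RR^{j+1}$ that takes $-\nu$ to the positive unit vector of the $x_2$-axis, or the identity if the two coincide. For $u=(w,z)\in C(\nu,h)$, the isometry
\[
g_{u,\nu}(w',z')=s^\star+\bigl(O_\nu(w'-w),\,z'-z\bigr)
\]
takes $u$ to $s^\star$.

Suppose that $\|w'\|\le\rho$ and $\|z'\|\le h$, and put $a=\rho-\ip{w'}\nu\ge0$. We claim that
\begin{equation}\label{eq:fits}
t+a/2\ge4Ah\quad\Longrightarrow\quad g_{u,\nu}(w',z')\in\calD.
\end{equation}
Indeed, expanding the squares gives $\|w'-\rho\nu\|^2\le2\rho a$ and $\|w-\rho\nu\|^2\le2\rho h$. So the image $x=g_{u,\nu}(w',z')$ satisfies
\[
\|x_1\|^2\le4\rho(a+h),\qquad x_2\ge t+a-h,\qquad\|x_3\|\le2h.
\]
Using $4A\rho\le1/2$ and $A\ge1$, we get
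\[
x_2-A\|x_1\|^2-A\|x_3\|\ge t+a/2-(3/2+2A)h\ge0.
\]
Also $\|x\|\le t+2\rho+2h\le r$. The first inclusion in \eqref{eq:type} now gives \eqref{eq:fits}.

We use \eqref{eq:fits} to build two templates. For the first, put $\phi=n^{-1/(2d-j)}$ and $h=\rho\phi^2/(32A)$. Choose a maximal set of unit vectors $\nu_1,\ldots,\nu_k\in\RR^{j+1}$ at mutual distances at least $\phi$. Then $k\ge2$ and $k\gtrsim\phi^{-j}$. Let $C_i=C(\nu_i,h)$, and let $g_u=g_{u,\nu_i}$ for $u\in C_i$. If $(w',z')\in C_l$ with $l\ne i$, then $a=\rho-\ip{w'}{\nu_i}$ satisfies
\[
(2\rho a)^{1/2}\ge\|w'-\rho\nu_i\|\ge\rho\phi-(2\rho h)^{1/2}\ge\tfrac34\rho\phi.
\]
Thus $a\ge9Ah$. This shows that the cells are disjoint and, by \eqref{eq:fits}, that \eqref{eq:template} holds. The common volume of the cells is $\gtrsim\phi^{2d-j}=1/n$, so $N\gtrsim n^{j/(2d-j)}$.

For the second template, assume $t>0$ and put $h=t/(4A)$. The tube
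\[
\{(w,z):\rho-h\le\|w\|\le\rho,\ \|z\|\le h\}
\]
has volume $\gtrsim t^{d-j}$. Each of its points $u=(w,z)$ lies in $C(\nu,h)$ with $\nu=w/\|w\|$. By \eqref{eq:fits}, $g_u=g_{u,\nu}$ maps the whole tube into $\calD$. Cut the tube into at least two cells of equal volume $v\le|\calD|/n$. The resulting template has $N\gtrsim nt^{d-j}$. Applying \eqref{eq:upper} to the better of the two templates completes the upper bound.

{\em Smooth domains.} Use the same $r$ and $A$ at every boundary point. A target at distance $t\le\rho$ from $\partial\calD$ equals $(0,t)$ in the coordinates at a nearest boundary point, so the first statement applies with $j=d-1$. At all other targets, $\alpha_n(s^\star)\asymp1/n$ by the white noise bound of Section~\ref{s:back} and the ball template of Section~\ref{s:ASCP}. \qed

\subsubsection*{Proof of Theorem~\ref{thm:reentrant}}

Here $s^\star=0$. Let $\rho=\min\{r/5,1/(8A)\}$ and $h=\kappa n^{-1/d}$, where $\kappa\le\rho/(2A+2)$ is a small positive constant.

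{\em Upper bound.} As cells, take the balls of radius $h$ centered at the points of $(2A+2)h\,\ZZ^{d-1}\times\{0\}$ that lie in $B_\rho$. Let $g_u(u')=u'-u$. If $u$ and $u'$ lie in different cells, then $x=u'-u$ has $x_2\ge-2h$, $\|x_1\|\ge2Ah$ and $\|x\|\le r$. By \eqref{eq:reentrant}, $x\in\calD$. There are $k\gtrsim h^{1-d}$ cells, with $k\ge2$, and each has volume $\asymp1/n$. So $N\gtrsim n^{(d-1)/d}$, and \eqref{eq:upper} applies.

{\em Lower bound.} We apply Lemma~\ref{lem:plant} to a thin rising ridge, $f(u)=\chi(u_1/h)\psi(u_2)$. Here $\chi$ is smooth, takes values in $[0,1]$, equals one on the ball of radius $1/2$ and vanishes outside the unit ball. The function $\psi\ge0$ is smooth, supported in $[0,\rho]$ and strictly increasing on $[0,\rho/2]$.

Put $\ell(x)=x_2+A\|x_1\|$. This function is subadditive, positively homogeneous, and nonnegative on $\calD\cap B_r$. Let $G$ consist of the pairs $(c,O)$ for which the point $u=-O^{-1}c$ and the direction $e=O(0,1)$ satisfy
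\[
\|u_1\|\le h/2,\qquad\rho/4\le u_2\le\rho/2,\qquad\ell(e)\le-1/2.
\]
The last condition holds on a neighborhood of $e=(0,-1)$, so $\Lambda(G)\gtrsim h^{d-1}$. On $G$ we have $f_{c,O}(0)=\psi(u_2)>0$.

If $f(u')\ge f(u)$, then $\|u_1'\|\le h$ and $u_2\le u_2'\le\rho$. Hence every $x$ with $f_{c,O}(x)\ge f_{c,O}(0)$ has the form $x=\lambda e+w$, with $0\le\lambda\le\rho$ and $\|w\|\le2h$. Such an $x$ lies in $B_r$. If it also lies in $\calD$, then
\[
0\le\ell(x)\le-\lambda/2+4Ah,
\]
so $\|x\|\le10Ah$. Thus $V(f_{c,O})\le|B_{10Ah}|$, which is at most $|\calD|/(2n)$ if $\kappa$ is small enough. Lemma~\ref{lem:plant} gives $\alpha_n(s^\star)\gtrsim h^{d-1}$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:corner}}

Take $s^\star=0$, and write $\gamma=\sigma(\mathcal N)$, where $\mathcal N$ is the set of unit vectors $e$ with $\ip ex\le0$ on $\calD$.

{\em Lower bound.} Let $T(x)=\sin(\ip ex/R+\Phi)$, where $e\sim\sigma$ and $\Phi$ is independent and uniform on $[0,2\pi]$. This field is isotropic. As $R\to\infty$, the probability tends to one that the sine is strictly monotone on the interval $\Phi\pm\mathrm{diam}(\calD)/R$. If it is increasing there and $e\in\mathcal N$, or decreasing there and $-e\in\mathcal N$, then $T(0)>T(x)$ for every interior point $x$ of $\calD$. Lemma~\ref{lem:max} gives $\alpha_n(0)\ge\gamma$.

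{\em Upper bound.} We use the theorem of \citet{furstenberg1978} in its finite form. For every finite $P\subset\ZZ^d$ and $\eta>0$, and all sufficiently large $M$, every subset of $\{1,\ldots,M\}^d$ with at least $\eta M^d$ elements contains $x_0+\lambda P$ for some $x_0\in\ZZ^d$ and some integer $\lambda\ge1$. Fix $\eps>0$.

{\em Step 1: finitely many directions.} Let $\nu_1,\nu_2,\ldots$ be dense among the unit vectors that point from $0$ to interior points of $\calD$. As $m\to\infty$ and $\beta\downarrow0$, the sets $\{e:\ip e{\nu_i}\le\beta\text{ for }i\le m\}$ decrease to $\mathcal N$. So we can fix $m$ and $\beta>0$ with
\begin{equation}\label{eq:cone}
\sigma\{e:\ip e{\nu_i}\le\beta\text{ for all }i\le m\}\le\gamma+\eps.
\end{equation}
After reducing $\beta$, convexity provides $\rho>0$ such that $\calD$ contains every vector of length at most $\rho$ whose direction is within distance $2\beta$ of one of $\nu_1,\ldots,\nu_m$.

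Choose a finite set $F\subset\ZZ^d\setminus\{0\}$ such that every unit vector is within $\beta$ of $z/\|z\|$ for some $z\in F$. For an orthogonal matrix $O$, let $F_O$ consist of the $z\in F$ for which $Oz/\|z\|$ is within $\beta$ of one of $\nu_1,\ldots,\nu_m$.

Let $e$ be a unit vector with $\ip ez<0$ for all $z\in F_O$. Each $\nu_i$, $i\le m$, is within $\beta$ of $Oz/\|z\|$ for some $z\in F_O$, so $\ip{Oe}{\nu_i}\le\beta$. Under Haar probability measure $\mathsf H$, the vector $Oe$ has law $\sigma$. Hence \eqref{eq:cone} gives
\begin{equation}\label{eq:haar}
\mathsf H\{O:\ip ez<0\text{ for all }z\in F_O\}\le\gamma+\eps\quad\text{for every unit vector }e.
\end{equation}

{\em Step 2: an inequality for all functions on a grid.} Let $W=\{1,\ldots,M\}^d$ and let $\omega:W\to\RR$ be arbitrary. Define the descent directions at $x\in W$ by
\[
F^\omega(x)=\{z\in F:\omega(x+\lambda z)<\omega(x)\text{ for all integers $\lambda\ge1$ with }x+\lambda z\in W\}.
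\]
Consider a subset $F'\subseteq F$ whose convex hull contains $0$. Its elements are integer vectors, so the convex combination can be taken rational. There are therefore $z_1,\ldots,z_L\in F'$, with $L\ge1$ and repetitions allowed, that sum to zero. Let $P$ be the set of their partial sums. The set $\{x\in W:F^\omega(x)=F'\}$ contains no copy $x_0+\lambda P$, because $\omega$ would decrease strictly at each step of the closed walk
\[
x_0,\quad x_0+\lambda z_1,\quad x_0+\lambda(z_1+z_2),\quad\ldots,\quad x_0.
\]
Apply the Furstenberg--Katznelson theorem to each such $F'$, with $\eta=\eps2^{-|F|}$. We obtain an $M$, not depending on $\omega$, for which at most $\eps M^d$ points $x$ have $0$ in the convex hull of $F^\omega(x)$. At every other $x$, some unit vector $e$ has $\ip ez<0$ for all $z\in F^\omega(x)$, and \eqref{eq:haar} applies. Hence
\begin{equation}\label{eq:grid}
M^{-d}\sum_{x\in W}\mathsf H\{O:F_O\subseteq F^\omega(x)\}\le\gamma+2\eps\quad\text{for every }\omega:W\to\RR.
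\end{equation}

{\em Step 3: placing the grid in $\calD$.} Put $h=\rho/(2M\sqrt d)$. Let $C_x$, $x\in W$, be disjoint balls of a common radius centered at the points $hx$. Take the radius so small that, for $u\in C_x$ and $u'\in C_{x'}$ with $x\ne x'$, the vector $u'-u$ has length at most $\rho$ and direction within $\beta$ of that of $x'-x$. Put $q=|C_x|/|\calD|>0$.

Let $T$ be isotropic. Let $U_x$ be uniform on $C_x$, independently over $x$ and independently of everything else, and put $\omega(x)=T(U_x)$. Fix $x$ and $O$, and consider the balls $C_{x+\lambda z}$ with $z\in F_O$, $\lambda\ge1$ an integer, and $x+\lambda z\in W$. The isometry $u\mapsto O(u-U_x)$ takes $U_x$ to $0$ and, by Step~1, takes each of these balls into $\calD$.

Given $U_x$, all the images contain a sampled location except with probability at most $M^d(1-q)^n$. Given also that they do, the locations of smallest index in the images are independent and uniform on them. If $T(0)>\max_iT(S_i)$, then $T(0)$ exceeds the value of $T$ at each of these locations. By isotropy,
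\[
\prob\{T(0)>\max_iT(S_i)\}\le\prob\{F_O\subseteq F^\omega(x)\}+M^d(1-q)^n.
\]
Average over $x$ and $O$, and apply \eqref{eq:grid} to each realization of $\omega$. Since $M$ and $q$ depend on neither $T$ nor $n$, Lemma~\ref{lem:max} gives
\[
\alpha_n(0)\le\gamma+2\eps+M^d(1-q)^n.
\]
Let $n\to\infty$ and then $\eps\to0$. \qed

\subsubsection*{Proof of Proposition~\ref{prop:gscp}}

Let $T\ge0$ be an isotropic field with continuous paths. Put $Y=\xi T$, where $\xi$ is an independent white noise of fair signs. We first show that
\begin{equation}\label{eq:gscp}
\liminf_{n\to\infty}\prob\{\text{GSCP misses }Y(s^\star)\}\ge\prob\{V(T)<\alpha|\calD|\}.
\end{equation}

Write $S_{n+1}=s^\star$, and evaluate the scores at the true response. The leave-one-out predictor is $\hat\mu_i=\sum_{l\ne i}w_{il}Y(S_l)$, with weights depending only on the locations. Its working prediction variance is $\tau^2+m_i$, where $m_i$ is the smallest working mean squared error of a linear estimator of the continuous component at $S_i$. The nugget's contribution to that error gives $m_i\ge\tau^2\sum_lw_{il}^2$.

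Compare $\hat\mu_i$ with the average of the other observations within distance $\eta$ of $S_i$. Letting $n\to\infty$ and then $\eta\to0$ shows that $m_i\to0$ in probability, both for $i=1$ and for $i=n+1$. Given $T$ and the locations, $\hat\mu_i$ has mean zero and variance at most $\tau^{-2}m_i\max_\calD T^2$. Hence $\tau\delta_i-T(S_i)\to0$ in probability for these two indices.

The training points are exchangeable, so the fraction of indices with $|\tau\delta_i-T(S_i)|>\eta/2$ tends to zero in probability for every $\eta>0$. The plausibility of the true response is therefore at most
\[
\frac1n\sum_{i=1}^n1\{T(S_i)\ge T(s^\star)-\eta\}+o_\prob(1)
=\frac{|\{x\in\calD:T(x)\ge T(s^\star)-\eta\}|}{|\calD|}+o_\prob(1).
\]
The ratio decreases to $V(T)/|\calD|$ as $\eta\downarrow0$, which proves \eqref{eq:gscp}.

Now take the field $T$ from the lower bound in Theorem~\ref{thm:edge}, with $t=0$ and $\phi^{2d-j}=\kappa\alpha$. Then $c_0\phi^{2d-j}\le\alpha|\calD|/2$. By \eqref{eq:sliver} and Lemma~\ref{lem:plant}, $\prob\{V(T)<\alpha|\calD|\}\gtrsim\alpha^{j/(2d-j)}$, as claimed.

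For the numerical values on the unit disk, take $T(x)=2+\sin(\ip ex/R+\Phi)$ instead. As $R\to\infty$, the part of the disk where $T\ge T(s^\star)$ is, with probability tending to one, a cap whose half-angle is uniform on $[0,\pi]$. So the right-hand side of \eqref{eq:gscp} tends to $\phi/\pi$, where $\phi-\sin\phi\cos\phi=\pi\alpha$. This is about $0.259$ for $\alpha=0.1$ and $0.116$ for $\alpha=0.01$. \qed

\begin{thebibliography}{}

\bibitem[Bahadur and Savage, 1956]{bahadur1956}
Bahadur, R.~R. and Savage, L.~J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. {\em Annals of Mathematical Statistics}, 27:1115--1122.

\bibitem[Banchoff, 1967]{banchoff1967}
Banchoff, T. (1967). Critical points and curvature for embedded polyhedra. {\em Journal of Differential Geometry}, 1:245--256.

\bibitem[B\'ar\'any and Larman, 1988]{barany1988}
B\'ar\'any, I. and Larman, D.~G. (1988). Convex bodies, economic cap coverings, random polytopes. {\em Mathematika}, 35:274--291.

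\bibitem[Barber et~al., 2021]{barber2021}
Barber, R.~F., Cand\`es, E.~J., Ramdas, A., and Tibshirani, R.~J. (2021). The limits of distribution-free conditional predictive inference. {\em Information and Inference}, 10:455--482.

\bibitem[Barber and Pananjady, 2025]{barber2025}
Barber, R.~F. and Pananjady, A. (2025). Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471.

\bibitem[Dobriban and Yu, 2023]{dobriban2023}
Dobriban, E. and Yu, M. (2023). SymmPI: Predictive inference for data with group symmetries. arXiv:2312.16160.

\bibitem[Furstenberg and Katznelson, 1978]{furstenberg1978}
Furstenberg, H. and Katznelson, Y. (1978). An ergodic Szemer\'edi theorem for commuting transformations. {\em Journal d'Analyse Math\'ematique}, 34:275--291.

\bibitem[Hore and Barber, 2025]{hore2025}
Hore, R. and Barber, R.~F. (2025). Conformal prediction with local weights: randomization enables robust guarantees. {\em Journal of the Royal Statistical Society, Series B}, 87. arXiv:2310.07850.

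\bibitem[Jiang and Xie, 2024]{jiang2024}
Jiang, H. and Xie, Y. (2024). Spatial conformal inference through localized quantile regression. arXiv:2412.01098.

\bibitem[Lei and Wasserman, 2014]{lei2014}
Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. {\em Journal of the Royal Statistical Society, Series B}, 76:71--96.

\bibitem[Luo, 2026]{luo2026}
Luo, P. (2026). GeoUniCP: Geographic conformal prediction whose validity follows the observation design. arXiv:2612.12519.

\bibitem[Lyons and Peres, 2016]{lyons2016}
Lyons, R. and Peres, Y. (2016). {\em Probability on Trees and Networks}. Cambridge University Press.

\bibitem[Mao et~al., 2024]{mao2024}
Mao, H., Martin, R., and Reich, B.~J. (2024). Valid model-free spatial prediction. {\em Journal of the American Statistical Association}, 119:904--914. Results are numbered as in arXiv:2006.15640.

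\bibitem[R\'enyi and Sulanke, 1963]{renyi1963}
R\'enyi, A. and Sulanke, R. (1963). \"Uber die konvexe H\"ulle von $n$ zuf\"allig gew\"ahlten Punkten. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 2:75--84.

\bibitem[Sen and Saha, 2026]{sen2026}
Sen, A.~B. and Saha, A. (2026). Conformal prediction for spatially dependent data via sequential whitening. arXiv:2610.10168.

\bibitem[Vovk, 2012]{vovk2012}
Vovk, V. (2012). Conditional validity of inductive conformal predictors. In {\em Proceedings of the Asian Conference on Machine Learning}, pages 475--490.

\bibitem[Vovk et~al., 2005]{vovk2005}
Vovk, V., Gammerman, A., and Shafer, G. (2005). {\em Algorithmic Learning in a Random World}. Springer.

\end{thebibliography}

\end{document}
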